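# One Prescriptive Tree for Every Budget: The Depth Required by Parity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of fixing a prescriptive tree before the supply of treatment is known. Only the assignment probabilities at its leaves may be adjusted later, and at every budget the tree should come within $\varepsilon$ of the best depth-$d$ tree built for that budget. We determine, up to logarithmic factors, the depth this requires when assignments must also satisfy parity across $G$ protected groups. If the tree may branch on the protected attribute, depth $d\cdot\mathrm{polylog}(1/\varepsilon)$ suffices. If it may not, the worst-case depth with one scarce treatment is of order $d\varepsilon^{-1/3}$ for two groups and $d\varepsilon^{-1/2}$ for three or more. If the parity tolerances are also unknown, it is of order $d\varepsilon^{-(G-1)/(G+1)}$, for any fixed number of treatments.

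## 1. Introduction

Prescriptive trees are attractive for allocating scarce resources, such as housing or organs, because they can be published and audited before use. Jo et al. (2021) learn such trees from observational data by mixed-integer optimization (MIO). Their formulation accepts budget constraints, parity constraints and randomized leaves. They note that protected attributes are normally withheld from the tree.

The resulting tree depends on the constraints, and their budget experiment solves a separate problem for each of 36 budgets. An agency whose supply changes every month would thus have to keep replacing the questions it asks its clients. It would be simpler to approve one tree and let only the probabilities at its leaves follow the supply.

We ask how deep this one tree must be. The answer depends on the number of protected groups and on whether the tree is allowed to see them.

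### 1.1. Problem Statement

An individual has covariates $X$ in a finite set $\mathcal X\subset\mathbb Z^F$, a protected attribute $A\in\{1,\dots,G\}$, and potential outcomes $Y(k)\in[0,1]$ for treatments $k\in\mathcal K$, where $|\mathcal K|\ge2$. Let $\nu_k(x)=\mathbb E[Y(k)\mid X=x]$. Every group has probability at least $p$, where $0<p\le 1/G$. Constants in our bounds may depend on $G$, $|\mathcal K|$ and $p$. They do not depend on $d$, on $F$, or otherwise on the distribution.

Trees branch on tests $x_f\le\theta$ and, unless stated otherwise, cannot branch on $A$. A *policy* $\pi$ gives treatment $k$ to covariate vector $x$ with probability $\pi_k(x)$. It is a *policy on the tree $T$* if these probabilities are constant on each leaf of $T$. Its value and its group assignment rates are
$$Q(\pi)=\mathbb E\Big[\sum_k\pi_k(X)\nu_k(X)\Big],\qquad r_{ka}(\pi)=\mathbb E[\pi_k(X)\mid A=a].$$
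Given budgets $C_k\ge0$ with $\sum_kC_k\ge1$ and tolerances $\delta_{ab}\ge0$, the constraints are
$$\mathbb E[\pi_k(X)]\le C_k,\qquad |r_{ka}(\pi)-r_{kb}(\pi)|\le\delta_{ab}\qquad\text{for all }k,a,b.\tag{1}$$
With a common tolerance, these are the budget and assignment parity constraints of Jo et al. (2021).

Let $\Pi_d$ be the set of deterministic tree policies of depth at most $d$. Let $V_d(C,\delta)$ be the largest value of a mixture of policies in $\Pi_d$ that satisfies (1). Such mixtures include all depth-$d$ trees with randomized leaves.

**Definition 1.** A tree $T$ *$\varepsilon$-serves* $(C,\delta)$ if some policy on $T$ satisfies (1) with budgets $C_k$ and tolerances $\delta_{ab}+\varepsilon$, and has value at least $V_d(C,\delta)-\varepsilon$.

We study two settings.

- **Unknown budget.** Here $\mathcal K=\{0,1\}$, $C_0=1$, and a common tolerance $\delta$ is given. The tree must $\varepsilon$-serve every $C_1\in[0,1]$.
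- **Unknown budgets and tolerances.** Here $\mathcal K$ is arbitrary, and the tree must $\varepsilon$-serve every $(C,\delta)$.

### 1.2. Background on Convex Approximation

We use Hoeffding's inequality, Carathéodory's theorem and two further classical results.

**Fact 1 (Dudley 1974).** For each $m\ge1$ there is $c_m\ge1$ with the following property. For $\gamma\in(0,1]$, every nonempty compact convex set $Z\subseteq[-1,1]^m$ lies in an intersection of at most $c_m\gamma^{-(m-1)/2}$ closed halfspaces, and every point of this intersection is within $\ell_1$-distance $\gamma$ of $Z$.

**Fact 2 (Sauer 1972).** Open halfspaces cut at most $(n+1)^{m+1}$ distinct subsets from $n$ points in $\mathbb R^m$.

### 1.3. Related Works

**1.3.1. Learning Prescriptive Trees.** Kallus (2017), Bertsimas et al. (2019), Jo et al. (2021), Zhou et al. (2023) and Drissi et al. (2026) optimize a tree for one given decision problem. Sverdrup et al. (2023) evaluate a targeting rule along a whole range of budgets, without restricting it to be a tree.

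**1.3.2. One Model for Many Decision Problems.** Provost and Fawcett (2001) prepare for unknown costs by retaining all classifiers on the ROC convex hull. Omnipredictors (Gopalan et al. 2022, Gibbs and Tibshirani 2025) can be post-processed to compete with a hypothesis class under many losses. Bateni et al. (2026) ask how many linear scores such a predictor needs.

The closest work is that of Hu et al. (2023), who construct omnipredictors for budget and fairness constraints; see also Globus-Harris et al. (2023). Their post-processing uses group membership and rests on multicalibration (Hébert-Johnson et al. 2018). The usual squared-error argument for multicalibration, applied to outcomes and group indicators, gives depth $O(d\varepsilon^{-2})$ in our problem. We know of no earlier lower bound for this problem.

**1.3.3. Convex Geometry and Boosting.** The exponent $(G-1)/(G+1)$ also appears in economic cap coverings (Bárány and Larman 1988). Our Lemma 2 is a one-sided relative of the approximation of zonoids by zonotopes (Bourgain et al. 1989), and its proof uses the trimmed regions of Koshevoy and Mosler (1997). Repeatedly refining leaves to remove a fraction of the remaining error follows Kearns and Mansour (1999). Hiding rare types in convex position is reminiscent of a lower bound of Dasgupta (2004) for active learning.

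### 1.4. Contributions

**Theorem 1.** *Let $G\ge2$ and $d\ge1$, and let $\varepsilon>0$ be sufficiently small. In the worst case over instances, the smallest adequate depth satisfies the following bounds.*

| Setting | Necessary | Sufficient |
|---|---|---|
| Unknown budget, $G=2$ | $\Omega(d\varepsilon^{-1/3})$ | $O(d\varepsilon^{-1/3}\log^4\frac1\varepsilon)$ |
| Unknown budget, $G\ge3$ | $\Omega(d\varepsilon^{-1/2})$ | $O(d\varepsilon^{-1/2})$ |
| Unknown budgets and tolerances | $\Omega(d\varepsilon^{-\frac{G-1}{G+1}})$ | $O(d\varepsilon^{-\frac{G-1}{G+1}}\log^4\frac1\varepsilon)$ |

*(a)* Our construction has exponent below one for every $G$, compared with the exponent two obtained from multicalibration. The exponent does not depend on the number of treatments, although the number of constraints does.

*(b)* The lower bounds hold even against deterministic depth-$d$ trees. The first two hold at the fixed tolerance $\delta=0$. For $d\ge2$, all three also bound the logarithm of the number of leaves, so deep but narrow trees do not help.

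*(c)* The polynomial growth is caused by withholding the protected attribute. If the tree may branch on $A$, depth $O(d\log^4\frac1\varepsilon)$ suffices in every row (Corollary 1).

Section 2 analyzes the direct approach and gives the lower bounds. Section 3 presents the construction. All proofs are in the Electronic Companion.

## 2. The Direct Approach and Its Limits

### 2.1. Overlaying Optimal Trees

The *overlay* of $q$ trees of depth $d$ runs them one after another. It has depth at most $qd$, and every mixture of the $q$ trees is a policy on it. The direct approach, in the spirit of Provost and Fawcett (2001), is to overlay the solutions for a list of budgets.

**Proposition 1.** *In the unknown budget setting, an overlay of depth $O(d\varepsilon^{-1/2})$ $\varepsilon$-serves every budget.*

One might hope to do much better by a binary search over these trees, so that each individual passes through only a few of them. The next examples show that parity constraints prevent this.

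### 2.2. Populations That Require Deep Trees

Let $\mathcal K=\{0,1\}$ and write $\pi$ for $\pi_1(X)$. Our populations consist of finitely many types. Each type has a treatment effect $\tau\in[-1,1]$ and a *gap vector* $t\in\mathbb R^{G-1}$, and $\mathbb E[t]=0$. Given the type, $Y(1)$ and $Y(0)$ have means $(1+\tau)/2$ and $(1-\tau)/2$. Setting $t_G=0$, we let
$$\mathbb P(A=a\mid\text{type})=\frac1G\Big(1+t_a-\frac1G\sum_bt_b\Big).$$
These are probabilities if $\|t\|_2\le1$, or if $t$ or $-t$ lies in $[0,1]^{G-1}$. Each group has probability $1/G$. When $X$ is independent of $A$ and the outcomes given the type,
$$Q(\pi)=\mathbb E[Y(0)]+\mathbb E[\pi\tau],\qquad r_{1a}(\pi)-r_{1G}(\pi)=\mathbb E[\pi t_a].\tag{2}$$

**Lemma 1.** *Let $S_1,\dots,S_M$ be sets of types, let $L_1,\dots,L_M$ be functions of the type, and let $\kappa,w>0$. Suppose that:*

1. *$L_j\ge0$ on $S_j$ and $L_j\le0$ outside $S_j$;*
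2. *a background type of mass at least $w$ lies in no $S_j$ and has $L_j\le-\kappa$ for all $j$;*
3. *for each $j$, a rare type of mass $w$ lies in $S_j$ only and has $L_j=\kappa$.*

*Then there are binary covariates for which each indicator $\mathbf 1_{S_j}$ belongs to $\Pi_d$ and the following holds. Any tree that carries, for each $j$, a policy with $\mathbb E[(\mathbf 1_{S_j}-\pi)L_j]<\kappa w/2$ has depth at least $dM/2$ and at least $2^{(d-1)M/2}$ leaves.*

**Example 1 (exact parity, varying budget).** Fix $n\ge2$. We choose points $t^1,\dots,t^M$ with $\|t^j\|_2=(1+j/M)/2$.

- If $G=2$, let $M=n$ and put the points on the positive axis.
- If $G\ge3$, let $M=n^2$ and put $t^j$ in the plane of the first two coordinates, at an angle of $j/n$ full turns. The points form a spiral.

Let $w=1/(800M)$, $\kappa_0=1/(8n^2)$, $t^{M+1}=0$ and $b^i=(t^{i+1}-t^i)/200$. Each type has effect $\tau=(y+2)/4$, with $y$ as follows.

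| Type | Mass | Gap vector | $y$ |
|---|---|---|---|
| rare $j\le M$ | $w$ | $t^j$ | $-\lVert t^j\rVert_2^2$ |
| balancing $i<M$ | $200w$ | $b^i$ | $\lVert t^i\rVert_2^2-2t^i\cdot b^i-\kappa_0$ |
| balancing $M$ | $200w$ | $b^M$ | $2$ |
| background | the rest | $t^0$, chosen so that $\mathbb E[t]=0$ | $-\lVert t^0\rVert_2^2$ |

Let $S_j$ consist of rare type $j$ and the balancing types $i\ge j$. Their gaps telescope to zero, so treating $S_j$ achieves exact parity. As the budget moves, a different rare type is needed to restore the balance.

**Example 2 (varying tolerances).** Let $t^1,\dots,t^M$ enumerate $\{1/n,2/n,\dots,1\}^{G-1}$, so that $M=n^{G-1}$. Rare type $j$ has mass $w=1/(2M)$ and gap vector $t^j$. The background has mass $1/2$ and gap vector $-\frac1M\sum_jt^j$. Every type has effect $\tau=\frac1{3G}\sum_a(2t_a-t_a^2)$. The set $S_j$ consists of rare type $j$ alone.

**Proposition 2.** *With the covariates of Lemma 1, a tree has depth at least $dM/2$ and at least $2^{(d-1)M/2}$ leaves in each of the following cases.*

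*(i) In Example 1, it $\varepsilon$-serves every budget at $\delta=0$, and $\varepsilon<1/(102400\,n^2M)$.*

*(ii) In Example 2, it $\varepsilon$-serves every $(C,\delta)$, and $\varepsilon<1/(48Gn^{G+1})$.*

In the unknown budget setting, overlaying is therefore optimal for three or more groups. For two groups, and for unknown tolerances, we need a different construction.

## 3. Proposed Construction

Fix a function $h:\mathcal X\to[-1,1]^m$. Constants in this section may also depend on $m$. The *profile* of a policy is
$$\Phi(\pi)=\Big(Q(\pi),\ \big(\mathbb E[\pi_k(X)h(X)]\big)_{k\in\mathcal K}\Big).$$
If $m=G$ and $h_a(x)=\mathbb P(A=a\mid X=x)$, the profile determines the value and every quantity in (1). We will build one tree that approximately reproduces every profile attainable at depth $d$. By duality, this amounts to competing with $\Pi_d$ for every vector of *prices* on the coordinates of the profile.

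### 3.1. Sampling Prices

We optimize only at a sample of prices. The key lemma says that the gains at the sampled prices are dominated by the gains at any large subset of all prices, even a subset chosen after the sample. Write $u_+=\max\{u,0\}$.

**Lemma 2.** *Let $\mathcal L$ be a nonempty finite subset of a facet of $[-1,1]^{m+1}$, and let $\eta\in(0,1/2]$. There is a list $\ell_1,\dots,\ell_q\in\mathcal L$ with*
$$q=O\big(\eta^{-\frac{m-1}{m+1}}\log(|\mathcal L|+1)\big)$$
*and the following property. For every $B\subseteq\mathcal L$ with $|B|\ge0.9|\mathcal L|$, there is an index set $I$ with $|I|\ge q/2$ such that*
$$\frac1q\sum_{i\in I}(\ell_i\cdot z)_+\le\frac{20}{|\mathcal L|}\sum_{\ell\in B}(\ell\cdot z)_++\eta\qquad\text{for all }z\in[-1,1]^{m+1}.\tag{3}$$

Allowing the factor 20 is what makes the list short. Up to logarithms, the additive error is then a product of two small quantities: a fraction $1/q$ of the list, and a distance $q^{-2/(m-1)}$ by which that fraction protrudes from a convex set.

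### 3.2. Refining a Leaf

Let $R\subseteq\mathcal X$ have positive probability, and let $z:R\to[-1,1]^{m+1}$. Let $\mathcal S$ be the family of sets on which a tree in $\Pi_d$ assigns a given treatment. It contains the empty set. For a partition of $R$, let $\bar z$ be the conditional mean of $z(X)$ given the cell containing $X$. Define
$$g(\ell)=\max_{S\in\mathcal S}\mathbb E[\mathbf 1_S\,\ell\cdot z\mid R],\qquad U(\ell)=\mathbb E[(\ell\cdot\bar z)_+\mid R].$$
Thus $g(\ell)$ is the gain of the best depth-$d$ tree at price $\ell$, and $U(\ell)$ is the gain of the best union of cells.

**Lemma 3.** *For $\eta\in(0,1/2]$, there are $O(\eta^{-(m-1)/(m+1)}\log^3\frac1\eta)$ sets in $\mathcal S$ such that the partition of $R$ they generate satisfies*
$$U(\ell)\ge g(\ell)/200-3\eta\qquad\text{for all }\ell\in[-1,1]^{m+1}.$$

Each set is a maximizer in the definition of $g$. It can be computed with the MIO formulation of Jo et al. (2021), using modified scores and no side constraints.

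### 3.3. Analysis

The construction starts from the root and proceeds in rounds. In each round, it applies Lemma 3 at every leaf, to $z=(\nu_{k'}-\nu_k,h)$ for every ordered pair of distinct treatments. It then replaces the leaf by the overlay of the trees obtained.

A round recovers only a fixed fraction of the remaining shortfall, but it does so at all prices at once. Logarithmically many rounds therefore suffice. Since a fixed fraction is enough, treatments can be compared two at a time. This is why their number does not enter the exponent.

**Proposition 3.** *For $\varepsilon\in(0,1/2]$, there is a tree $T$ of depth $O(d\varepsilon^{-(m-1)/(m+1)}\log^4\frac1\varepsilon)$ such that, for every mixture $\pi$ of policies in $\Pi_d$, some policy $\pi'$ on $T$ satisfies $\|\Phi(\pi')-\Phi(\pi)\|_1\le\varepsilon$.*

### 3.4. Extensions

**Branching on the Protected Attribute.** Within a known group, only the share receiving each treatment has to be matched. This is the case $m=1$.

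**Corollary 1.** *If branching on $A$ is allowed, a tree of depth $O(d\log^4\frac1\varepsilon)$ $\varepsilon$-serves every $(C,\delta)$, without exceeding any tolerance.*

**Meeting Tolerances Exactly.** Suppose all tolerances are at least $\delta_0>0$. Mix the policy of Definition 1 with the covariate-free policy having the same treatment shares, giving the latter weight $\varepsilon/(\delta_0+\varepsilon)$. The result satisfies (1) exactly and loses at most $\varepsilon/\delta_0$ more in value.

**Observational Data.** The construction can be run on estimates of the distribution of $X$, of $h$, and of $\nu_k$, such as averages of doubly robust scores clipped to $[0,1]$. If every estimated profile is within $\ell_1$-distance $\xi$ of the true one, Proposition 3 holds in the population with error $\varepsilon+2\xi$. Because $\mathcal X$ is finite, $\xi\to0$ whenever the estimates converge.

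## 4. Summary

One prescriptive tree can serve every budget at a polylogarithmic cost in depth. Once it must also maintain parity between groups that it cannot see, the cost becomes polynomial in $1/\varepsilon$, and we determined the exponents.

These are worst-case bounds. The constants are large, and the hard instances use a number of covariates that grows with $1/\varepsilon$. We have not determined the logarithmic factors. For a fixed tolerance with at least three treatments and at least four groups, our results only place the exponent between $1/2$ and $(G-1)/(G+1)$.

# Electronic Companion

## EC.1. Proofs for Section 2

**Proof of Proposition 1.** Write $V(c)$ for the benchmark value at budget $C_1=c$. Treating nobody is always feasible, and feasible mixtures can be mixed again. Hence $V$ is concave and nondecreasing on $[0,1]$. Since $V(c)\le V(0)+c$, its slopes lie in $[0,1]$.

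Place nodes at $1$, at the multiples of $\sqrt\varepsilon$ in $[0,1]$, and at a point where the slope crosses each multiple of $\sqrt\varepsilon$. There are $O(\varepsilon^{-1/2})$ nodes. Between consecutive nodes, both the length and the variation of the slope are at most $\sqrt\varepsilon$. Linear interpolation is therefore within $\varepsilon$ of $V$.

The value and the constraints depend only on $(Q,r_{11},\dots,r_{1G})\in\mathbb R^{G+1}$. By Carathéodory's theorem, each node has an optimal mixture of at most $G+2$ trees. Overlay all these trees, and at each budget interpolate between the mixtures of the two adjacent nodes. ∎

**Proof of Lemma 1.** The covariates are $M$ blocks of $d$ bits. Given the type, the blocks are independent of each other, of $A$ and of the outcomes. Block $j$ is uniform among strings with an odd number of ones if the type lies in $S_j$, and among strings with an even number otherwise. Reading block $j$ computes $\mathbf 1_{S_j}$ at depth $d$.

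Call a leaf *$j$-complete* if its path tests all $d$ bits of block $j$. Any $d-1$ bits of a block are uniform, and the covariate distributions of rare type $j$ and the background differ only in block $j$. A leaf that is not $j$-complete is therefore reached with the same probability, say $\rho$, by these two types.

Suppose this leaf treats with probability $\pi$. On the leaf, the two types contribute at least
$$w\rho\kappa(1-\pi)+w\rho\kappa\pi=w\rho\kappa$$
to $\mathbb E[(\mathbf 1_{S_j}-\pi)L_j]$. All other contributions are nonnegative by condition 1. The hypothesis on the tree thus implies that a background individual reaches a $j$-complete leaf with probability greater than $1/2$.

Let $J$ be the number of blocks read completely on the path of a background individual. Then $\mathbb E[J]>M/2$, so some path has length at least $dM/2$.

A leaf with $J$ complete blocks has probability at most $2^{-(d-1)J}$ under the background. The entropy of the leaf reached is therefore at least $(d-1)M/2$ bits. This entropy is at most the binary logarithm of the number of leaves. ∎

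**Proof of Proposition 2.** *(i)* In both versions of Example 1, for distinct $i,j\le M$ and for $l<M$,
$$\|t^i-t^j\|_2\ge\frac1{2n},\qquad \|t^{l+1}-t^l\|_2\le\frac7n,\qquad \|t^{l+1}\|_2^2-\|t^l\|_2^2\ge\frac1{2M}\ge\frac1{2n^2}.\tag{4}$$
The last bound follows from the radii, and the first two are immediate on the axis. On the spiral, two points at the same angle have radii differing by at least $n/(2M)=1/(2n)$. Two points at different angles have norms at least $1/2$ and are at least $1/n$ of a turn apart, so their distance is at least $2/n$. Consecutive points are at most $6.3/n+1/(2n^2)\le7/n$ apart.

The background has mass greater than $1/2$, so $\|t^0\|_2\le2wM=1/400$. Its gap vector is thus also at distance at least $1/(2n)$ from every $t^j$. All gap vectors have norm at most one and all values $y$ lie in $[-2,2]$, so the population is well defined.

Set
$$L_j=\tfrac14\big(y+2t^j\cdot t-\|t^j\|_2^2+\kappa_0\big).$$
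On the rare and background types, $4L_j=\kappa_0-\|t-t^j\|_2^2$. This equals $\kappa_0$ on rare type $j$ and is at most $-\kappa_0$ on the others.

On balancing type $i<M$, we have $4L_j=f_i(i)-f_i(j)$, where $f_i(j)=\|t^j\|_2^2-2t^j\cdot b^i$. By (4),
$$f_i(j+1)-f_i(j)\ge\frac1{2n^2}-2\cdot\frac7n\cdot\frac7{200n}>0.$$
On this type, therefore, $L_j\ge0$ for $j\le i$ and $L_j<0$ for $j>i$. On balancing type $M$, we have $4L_j\ge2-0.01-1>0$ for all $j$. The conditions of Lemma 1 hold with $\kappa=\kappa_0/4$.

Next,
$$\mathbb E[\mathbf 1_{S_j}t]=wt^j+w\sum_{i=j}^M(t^{i+1}-t^i)=0,$$
so $\mathbf 1_{S_j}$ is feasible at $\delta=0$ and $C_1=\mathbb P(S_j)$. By (2), a tree that $\varepsilon$-serves this budget carries a policy with
$$\mathbb E[\pi]\le\mathbb P(S_j),\qquad\|\mathbb E[\pi t]\|_\infty\le\varepsilon,\qquad\mathbb E[\pi\tau]\ge\mathbb E[\mathbf 1_{S_j}\tau]-\varepsilon.$$
We can write $L_j=\tau+\frac12t^j\cdot t-\beta_j$ with a constant $\beta_j>0$, and $\|t^j/2\|_1\le1$. Hence $\mathbb E[(\mathbf 1_{S_j}-\pi)L_j]\le2\varepsilon$. The assumed bound on $\varepsilon$ says exactly that $2\varepsilon<\kappa w/2$, so Lemma 1 applies.

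*(ii)* Let $\sigma=1/(3G)$ and
$$L_j=\sigma\Big(\frac1{2n^2}-\|t-t^j\|_2^2\Big)=\tau-\alpha^j\cdot t-\beta_j.$$
Here $\alpha^j_a=2\sigma(1-t^j_a)\ge0$ for $a<G$, so $\|\alpha^j\|_1\le1$, and $\beta_j=\sigma(\|t^j\|_2^2-\frac1{2n^2})>0$. Distinct gap vectors are at least $1/n$ apart, so the conditions of Lemma 1 hold with $\kappa=\sigma/(2n^2)$.

Take $C_0=1$ and $C_1=w$, and let the tolerances be the absolute differences between the assignment rates of $\mathbf 1_{S_j}$. In particular, $\delta_{aG}=\mathbb E[\mathbf 1_{S_j}t_a]$, because $t_a^j>0$. The policy from Definition 1 satisfies
$$\mathbb E[\pi]\le w,\qquad \mathbb E[\pi t_a]\le\mathbb E[\mathbf 1_{S_j}t_a]+\varepsilon,\qquad\mathbb E[\pi\tau]\ge\mathbb E[\mathbf 1_{S_j}\tau]-\varepsilon.$$
Again $\mathbb E[(\mathbf 1_{S_j}-\pi)L_j]\le2\varepsilon<\kappa w/2$, and Lemma 1 applies. ∎

## EC.2. Proofs for Section 3

**Proof of Lemma 2.** Identify the affine hull of the facet with $\mathbb R^m$, and let $\omega$ be the uniform distribution on $\mathcal L$. Put
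$$\gamma=\eta^{2/(m+1)},\qquad N=\lceil c_m\gamma^{-(m-1)/2}\rceil.$$
Then $\gamma/N\le\eta$ and $N=O(\eta^{-(m-1)/(m+1)})$.

*Choice of the list.* By Fact 2, unions of at most $2N$ open halfspaces cut at most $(|\mathcal L|+1)^{2N(m+1)}$ subsets from $\mathcal L$. Let $q$ be the least integer exceeding $100N(m+1)\ln(|\mathcal L|+1)$, and draw $q$ independent points from $\omega$. A given set $W$ contains more than $(\omega(W)+0.1)q$ of them with probability at most $e^{-q/50}$. By a union bound, we can fix a list such that
$$\#\{i:\ell_i\in W\}\le(\omega(W)+0.1)\,q\tag{5}$$
for every union $W$ of at most $2N$ open halfspaces.

Now fix $B$, and write $\Psi(z)=\sum_{\ell\in B}\omega(\ell)(\ell\cdot z)_+$. We obtain $I$ by deleting entries of the list in two steps.

*Step 1: outlying entries.* Define
$$Z=\Big\{\sum_{\ell\in B}a_\ell\,\ell:\ \sum_{\ell\in B}a_\ell=1,\ \ 0\le a_\ell\le10N\omega(\ell)\Big\}.$$
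This set is nonempty, compact and convex, and every $\zeta\in Z$ satisfies $\zeta\cdot z\le10N\Psi(z)$. A halfspace $H$ with $\omega(H\cap B)\ge1/(10N)$ meets $Z$, because the barycenter of $H\cap B$ lies in both.

Apply Fact 1 to $Z$, and let $W_1$ be the union of the at most $N$ complementary open halfspaces. None of them meets $Z$, so $\omega(W_1\cap B)\le0.1$. Delete the entries in $W_1$. Every remaining entry is within $\ell_1$-distance $\gamma$ of $Z$, and hence
$$\ell_i\cdot z\le10N\Psi(z)+\gamma\qquad\text{for all }z\in[-1,1]^{m+1}.\tag{6}$$

*Step 2: crowded halfspaces.* While some open halfspace $H$ contains more than $(1/N+10\,\omega(H\cap B))\,q$ remaining entries, delete those entries. At most $q$ entries can be deleted in total. So fewer than $N$ halfspaces are used, and their union $W_2$ satisfies $\omega(W_2\cap B)\le0.1$.

*Conclusion.* Since $\omega(\mathcal L\setminus B)\le0.1$, we have $\omega(W_1\cup W_2)\le0.3$. By (5), at most $0.4q$ entries were deleted. Let $I$ index the others. By the stopping rule of Step 2, for all $z$ and $s$,
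$$\frac1q\#\{i\in I:\ell_i\cdot z>s\}\le\frac1N+10\,\omega\{\ell\in B:\ell\cdot z>s\}.$$
By (6), the left side vanishes for $s\ge10N\Psi(z)+\gamma$. Integrating from $0$ to this value gives
$$\frac1q\sum_{i\in I}(\ell_i\cdot z)_+\le\frac{10N\Psi(z)+\gamma}{N}+10\Psi(z)\le20\Psi(z)+\eta.\qquad∎$$

**Proof of Lemma 3.** The functions $g$ and $U$ are nonnegative, positively homogeneous and 1-Lipschitz in the $\ell_1$-norm. Refining the partition does not decrease $U$. Once a maximizer for $g(\ell)$ is a union of cells, $U(\ell)\ge g(\ell)$.

On each facet of the cube, choose an $\eta$-net in the $\ell_1$-norm with $O(\eta^{-m})$ points. Net points with $g(\ell)<200\eta$ already satisfy $U(\ell)\ge g(\ell)/200-\eta$. Since $g\le m+1$, the other net points fall into $O(\log\frac1\eta)$ classes, each lying in one facet and satisfying $s\le g(\ell)<2s$ for some $s\ge200\eta$.

Fix a class, and call one of its points *covered* if $U(\ell)\ge s/100$. Apply Lemma 2 to the set $\mathcal L$ of uncovered points. Refine the partition by a maximizer for each $g(\ell_i)$. Afterwards, $U(\ell_i)\ge s$ for all $i$.

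Let $B\subseteq\mathcal L$ be the set of points that are still uncovered, and suppose $|B|\ge0.9|\mathcal L|$. The set $I$ in (3) does not depend on $z$. We may therefore substitute the new cell mean $\bar z$ into (3) and take expectations given $R$:
$$\frac s2\le\frac1q\sum_{i\in I}U(\ell_i)\le\frac{20}{|\mathcal L|}\sum_{\ell\in B}U(\ell)+\eta\le\frac s5+\eta.$$
This contradicts $s\ge200\eta$. Each application of Lemma 2 thus covers more than a tenth of the uncovered points, and $O(\log\frac1\eta)$ applications cover the class.

Each application uses $O(\eta^{-(m-1)/(m+1)}\log\frac1\eta)$ sets, so covering all classes takes the stated number. Every net point then satisfies $U(\ell)\ge g(\ell)/200-\eta$. The Lipschitz property gives the claim on the boundary of the cube, and homogeneity gives it in the interior. ∎

**Proof of Proposition 3.** Run the construction of Section 3.3 with $\eta=\varepsilon/(2400|\mathcal K|)$, leaving leaves of probability zero unsplit.

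Fix a price vector $\lambda=(\mu,(\lambda_k)_{k\in\mathcal K})$ with $\mu\in[-1,1]$ and $\lambda_k\in[-1,1]^m$. Put $u_k=\mu\nu_k+\lambda_k\cdot h$. For a region $R$, let
$$v(R)=\max_k\mathbb E[\mathbf 1_Ru_k],\qquad v^\star(R)=\max_{\pi\in\Pi_d}\mathbb E\Big[\mathbf 1_R\sum_k\pi_ku_k\Big].$$
The *shortfall* of a tree is $\Delta=v^\star(\mathcal X)-\sum_Rv(R)$, where the sum is over its leaves. Initially $\Delta\le2(m+1)$.

Consider a leaf $R$ of positive probability. Let $k$ attain $v(R)$ and let $\pi$ attain $v^\star(R)$. Then
$$0\le v^\star(R)-v(R)=\sum_{k'\ne k}\mathbb E[\mathbf 1_R\,\pi_{k'}(u_{k'}-u_k)].$$
Choose $k'$ with the largest term. We have $u_{k'}-u_k=2\ell\cdot z$, where $z=(\nu_{k'}-\nu_k,h)$ and $\ell=(\mu,\lambda_{k'}-\lambda_k)/2\in[-1,1]^{m+1}$. Hence
$$2\,\mathbb P(R)\,g(\ell)\ge\frac{v^\star(R)-v(R)}{|\mathcal K|}.$$
After the round, assign the better of $k$ and $k'$ on each new leaf $R'\subseteq R$. Lemma 3 gives
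$$\sum_{R'\subseteq R}v(R')\ge v(R)+2\,\mathbb P(R)\,U(\ell)\ge v(R)+\frac{v^\star(R)-v(R)}{200|\mathcal K|}-6\eta\,\mathbb P(R).$$
Sum over $R$ and use $\sum_Rv^\star(R)\ge v^\star(\mathcal X)$. The new shortfall is at most
$$\Big(1-\frac1{200|\mathcal K|}\Big)\Delta+6\eta.$$
After $\lceil200|\mathcal K|\ln(4(m+1)/\varepsilon)\rceil$ rounds, we therefore have $\Delta\le\varepsilon/2+1200|\mathcal K|\eta=\varepsilon$. The tree does not depend on $\lambda$, so this holds for all $\lambda$ simultaneously. Each set from Lemma 3 adds at most $d$ levels, which gives the stated depth.

The profiles of policies on the final tree form a compact convex set, whose support function at $\lambda$ is $\sum_Rv(R)$. For a mixture $\pi$ of policies in $\Pi_d$, we have $\lambda\cdot\Phi(\pi)\le v^\star(\mathcal X)$. The $\ell_1$-distance from $\Phi(\pi)$ to this convex set is thus
$$\max_{\|\lambda\|_\infty\le1}\Big(\lambda\cdot\Phi(\pi)-\sum_Rv(R)\Big)\le\varepsilon.\qquad∎$$

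## EC.3. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** *Lower bounds.* Apply Proposition 2 with the largest admissible $n$. In Example 1 this gives $M=\Omega(\varepsilon^{-1/3})$ for $G=2$ and $M=\Omega(\varepsilon^{-1/2})$ for $G\ge3$. In Example 2 it gives $M=\Omega(\varepsilon^{-(G-1)/(G+1)})$. If there are more than two treatments, give the others budget zero.

*Upper bounds.* The second row is Proposition 1. The first row is a special case of the third.

For the third row, apply Proposition 3 with $m=G$, $h_a(x)=\mathbb P(A=a\mid X=x)$ and accuracy $\varepsilon'=p\varepsilon/3$. Given $(C,\delta)$, let $\pi$ attain $V_d(C,\delta)$, and let $\pi'$ be the corresponding policy on $T$.

Since $\sum_ah_a=1$, the vectors of treatment shares of $\pi$ and $\pi'$ differ by at most $\varepsilon'$ in $\ell_1$-norm. Reassign uniformly random recipients of overused treatments to underused ones until the shares agree. The result is still a policy on $T$, and it meets the budgets. At most $\varepsilon'/2$ of the population is reassigned, which moves the profile by at most $3\varepsilon'/2$.

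The profile of the result is thus within $3\varepsilon'=p\varepsilon$ of $\Phi(\pi)$. In particular, its value is within $\varepsilon$ of $Q(\pi)$. Since $r_{ka}=\mathbb E[\pi_kh_a]/\mathbb P(A=a)$, each difference $r_{ka}-r_{kb}$ is also within $\varepsilon$ of its value under $\pi$. ∎

**Proof of Corollary 1.** First separate the groups, using at most $G-1$ levels. Within each group, apply Proposition 3 to the conditional distribution, with $m=1$, $h\equiv1$ and accuracy $\varepsilon/3$. Given an optimal mixture $\pi$, carry out the reassignment above separately in each group. Every rate $r_{ka}$ then equals that of $\pi$, so (1) holds exactly, and the value is within $\varepsilon$ of $Q(\pi)$. ∎
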